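# Limits of Class-Wise Over-the-Air Distillation: A Cube-Root Law for Full-Batch Strongly Convex Training

Claude

*Autonomous unpublished manuscript*

***Abstract*—In `Air-CoKD` and related schemes, devices aggregate class-averaged logits over the air and use them only as distillation targets. We bound how much a device can learn from its peers in this way. We assume a smooth, strongly convex local objective (distillation term included), dimension-free constants, and a Lipschitz readout of the trained model. Consider a Gaussian task with $M$ classes, $d$ unknown parameters and $n$ samples per device. Full-batch training removes at most a fraction $O((M^6n/d^3)^{1/4})$ of the mean square error of the best non-collaborating estimator. This holds for any number of devices and rounds, any channel, any server, and any admissible learning-rate schedule fixed in advance. For two classes, equal class counts across devices and large $nd$, a purpose-built model and server attain the order $\min\{1,(n/d^3)^{1/4}\}$ over a noisy fading channel. The best possible gain therefore falls from that of pooling all data to zero around $d\asymp n^{1/3}$. We also give round-independent bounds for mini-batch training.**

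***Index Terms*—Collaborative machine learning, knowledge distillation, over-the-air computation, lower bounds, metric entropy.**

## I. Introduction

Zhang, Zhang, Yang, Wen and Wang [1] proposed `Air-CoKD` for collaborative learning with little bandwidth. Each device uploads one averaged prediction vector per class. A parameter server (PS) aggregates these vectors by over-the-air computation (AirComp), and the devices use the result in a knowledge distillation (KD) regularizer. The authors bound the local training loss in terms of the aggregation error, and then reduce that error by allocating subcarriers and power.

A device can minimize its own training loss without any peers, so such a bound does not measure the value of collaboration. We ask how much estimation error collaboration can remove if everything outside the local update is made as good as possible. This raises three difficulties:

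- *Unbounded communication:* A round carries only $M^2$ numbers, but the number of rounds is arbitrary. Counting transmitted bits therefore gives no limit.
- *Time-varying targets:* The PS may steer a device through its transient behavior, so it is not enough to study fixed points.
- *Small learning rates:* With small steps, arbitrarily many rounds influence the final model.

We address them by treating the global logits as a control input and measuring the set of models that this input can reach. The contributions are as follows.

1) For smooth, strongly convex local objectives, we bound the metric entropy of the reachable models independently of the model size and the number of rounds. For full-batch training the bound is $O(\varepsilon^{-2/3})$, and this order is optimal.
2) On a Gaussian task with a Lipschitz readout, we deduce that full-batch training has collaboration gain $O((M^6n/d^3)^{1/4})$. Mini-batch training with learning rates at least $\eta$ has gain $O(M^2\ln^2(2nd)/(\eta d))$.
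3) For two classes and equal class counts, we construct a model and a server that match the full-batch bound on all devices at once. A variant shows that the bound fails if the distillation term may have unbounded curvature.

Section II discusses related works, and Sections III and IV give the preliminaries and the system model. Section V states the limits, Section VI gives the construction, and Section VII concludes. The proofs are in the appendices.

## II. Related Works

Jeong et al. [2] introduced the exchange of class-averaged logits, and Ahn et al. [3] implemented it over wireless channels. Hu et al. [4] bounded the gradient norm of the local training objective and optimized the transceivers. Like [1], that analysis concerns optimization error. Itahara et al. [5] observed experimentally that, under non-IID data, the global logits carry much the same information as the local labels. Our results give a provable limit of this kind, which holds even for identically distributed devices.

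Existing lower bounds address other restrictions. Barnes and Özgür [6] treated distributed logistic regression with a bit budget. Dubey and Huo [7] obtained matching rates for quantized logits on a public probe set. In both works the communication penalty disappears as the budget grows. Afonin and Karimireddy [8] showed that particular distillation protocols degrade in heterogeneous kernel regression. We know of no earlier bound on the gain of class-wise distillation that is uniform over servers and rounds.

The closest method comes from control theory. Shirikyan [9] bounded the entropy of an attainable set by viewing it as a Lipschitz image of the integrated controls. That route gives the exponent $1$, whereas a sharp result here needs $2/3$. Our proof combines error-feedback quantization with Maurey's sampling argument [10], randomized Runge–Kutta steps (see Kruse and Wu [11]), and the debiasing of Rhee and Glynn [12]. We also use offset chaining [13] and the idea of modulo coding with side information [14].

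## III. Preliminaries

### A. Class-Wise Distillation

A model $w\in\mathbb R^q$ maps a feature $x$ to a probability vector $\phi(w,x)$ on $M$ classes, called its logits in [1]. The PS broadcasts a *teacher* $\Phi$, whose rows $\Phi_1,\dots,\Phi_M$ are probability vectors. A noisy aggregate is first projected onto such matrices, so that the KL divergence is defined.

Put $r=M(M-1)$, and let $u\in\mathcal U\subset[0,1]^r$ list the first $M-1$ entries of each row. Note that $0\in\mathcal U$. On a batch $\mathcal B$, the local objective is

$$Q(w;u,\mathcal B)=\frac1{|\mathcal B|}\sum_{(x,y)\in\mathcal B}\Big[\mathcal L(w,(x,y))+\frac\gamma2\,\mathrm{KL}\big(\Phi_y\,\|\,\phi(w,x)\big)\Big],\tag{1}$$

where $\mathcal L$ is the base loss.

The gradient is affine in $u$. Writing $-\nabla Q(w;u,\mathcal B_t)=b_t(w)+J_t(w)u$, the local update of [1] becomes

$$w_{t+1}=w_t+\eta_t\big(b_t(w_t)+J_t(w_t)u_t\big),\qquad t=0,\dots,T-1.\tag{2}$$

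The quadratic KD losses of [1, Lemma 1] and [4] also give this form. Training is *full-batch* if every $\mathcal B_t$ is the whole local dataset, in which case $b_t=b$ and $J_t=J$.

### B. Over-the-Air Aggregation

Let $\phi_{k,y}$ be the average of the logits of device $k$ over its class-$y$ samples. After phase compensation, subcarrier $y$ delivers

$$\sum_k\sqrt{p_{k,y}}\,|h_{k,y}|\,\phi_{k,y}+\text{Gaussian noise},\tag{3}$$

where $p_{k,y}$ is the transmit power. The Rayleigh coefficients $h_{k,y}$ and the noise are drawn i.i.d. in each round, independently of the data. Only the construction in Section VI uses (3).

## IV. System Model

### A. Devices and Server

We write $\|J\|$ for the operator norm from $\ell_\infty$ to $\ell_2$.

**Assumption 1.** *(Smoothness and Strong Convexity) For every batch used and every $u\in\mathcal U$, the objective (1) is $\rho$-strongly convex and $L$-smooth. The learning rates satisfy $0<\eta_t\le1/L$. We put $\kappa=L/\rho$.*

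**Assumption 2.** *(Teacher Sensitivity) $\|J_t(w)\|\le G$ and $\|J_t(w)-J_t(w')\|\le L\|w-w'\|$ for all $t,w,w'$.*

**Assumption 3.** *(Readout and Initialization) The device outputs $\Pi(w_T)$, where $\Pi$ is $\Lambda$-Lipschitz and may depend on the device's own data. In the full-batch case, $g=\|b(w_0)\|$ satisfies $\mathbb Eg\le G$.*

Ridge-regularized softmax regression on bounded features satisfies Assumptions 1 and 2 for every $\gamma$. The assumptions are stronger than those of the convex case in [1], which restrict the curvature of the base loss only. Proposition 1 shows that some such strengthening is necessary.

The initialization, batches, learning rates and horizon are chosen before training, using at most the device's own data and independent randomness. **The limits in Section V place no restriction on how the teachers $u_t\in\mathcal U$ are produced.** They may depend on all datasets, on future batches, and on the unknown parameter itself. Multiple local steps are covered by counting each step as a round.

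### B. Learning Task and Collaboration Gain

The unknown parameter is $\mu\sim\mathcal N(0,I_d/d)$. Each of $K\ge2$ devices holds $n$ samples with arbitrary fixed labels. Given $\mu$, the features are independent, and a sample with label $y$ has

$$x\sim\mathcal N\big((-1)^y\mu,\ I_d/d\big).$$

This scaling keeps feature norms of order one. The model size $q$ is unrelated to $d$.

The posterior mean at device $k$ is $m_k=\sum(-1)^yx/(n+1)$, where the sum runs over its samples. Its mean square error (MSE) is $1/(n+1)$. The posterior mean $m_*$ given all the data has MSE $1/(Kn+1)$. We define the *collaboration gain* of a device as

$$\Gamma=1-(n+1)\,\mathbb E\|\Pi(w_T)-\mu\|^2.\tag{4}$$

The best isolated device has $\Gamma=0$. Pooling all data gives

$$\Gamma_*=\frac{(K-1)n}{Kn+1}\ge\frac13 .$$

**Remark 1.** *A small payload does not by itself limit $\Gamma$. Devices that aggregate $r$ coordinates of $m_k$ per round reach $\Gamma_*$ after $\lceil d/r\rceil$ error-free rounds.*

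## V. Limits of Air-CoKD

### A. Entropy of the Reachable Models

The *entropy* of a set at radius $\varepsilon$ is the logarithm of the least number of Euclidean $\varepsilon$-balls that cover it. The main tool is a short-horizon estimate, which needs no convexity.

**Lemma 1.** *In (2), let $b_t$ and $J_t$ be bounded by $1$ and $1$-Lipschitz on $\mathbb R^q$. Fix $w_0$ and steps with $\sum_t\eta_t\le2$. For $0<\varepsilon\le1$, the set of endpoints $w_T$ over all $u_t\in[0,1]^r$ has entropy $O(r\varepsilon^{-2})$. If $b_t$ and $J_t$ do not depend on $t$, it has entropy $O(r\varepsilon^{-2/3})$. The implied constants are absolute.*

*Proof.* See Appendix A. □

Now fix a device's data, initialization, batches and schedule. Let $\mathcal R$ be the set of final models over all teacher sequences, and let $H(\varepsilon)$ be its entropy. The next result holds for any dataset.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold for all $T$, $q$ and $\varepsilon>0$, with an absolute constant $C_0$.*

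*(a) For full-batch training,*
$$H(\varepsilon)\le C_0\,r\kappa\Big(\frac{\kappa(G+g)}{\rho\varepsilon}\Big)^{2/3}.$$

*(b) For any batches, if all $\eta_t\ge\eta$,*
$$H(\varepsilon)\le\frac{2r}{\eta\rho}\Big(1+\ln^+\frac{2G}{\rho\varepsilon}\Big)^2.$$

*(c) For any batches and any schedule,*
$$H(\varepsilon)\le C_0\,r\kappa\Big(\frac{\kappa G}{\rho\varepsilon}\Big)^2.$$

*Proof.* See Appendix B. □

Thus, before communicating, a device could list $e^{H(\varepsilon)}$ candidate models. Up to error $\varepsilon$, the rest of the network can only choose one of them.

### B. Upper Bound on the Collaboration Gain

**Theorem 2.** *Consider the task of Section IV-B under Assumptions 1–3. There is a constant $C=C(\rho,L,G,\Lambda)$ such that the following hold for every $K$, $T$, $q$, channel and server.*

*(a) For full-batch training,*
$$\Gamma\le C\,\big(r^3n/d^3\big)^{1/4}.$$

*(b) For any batches, if all $\eta_t\ge\eta$,*
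$$\Gamma\le C\,\frac{r\ln^2(2nd)}{\eta d}.$$

*(c) For any batches and any schedule,*
$$\Gamma\le C\sqrt{rn/d}\,\ln(2d).$$

*Proof.* See Appendix C. □

**Remark 2.** *Subcarrier allocation, power control and denoising affect a device only through $u_t$. Theorem 2 therefore applies to every improvement of the resource allocation in [1], including error-free aggregation. Whenever one of the bounds tends to zero, the MSE is at least $(1-o(1))/(n+1)$, however many devices and rounds are used. By Remark 1, the bottleneck is the distillation update.*

## VI. A Matching Construction

The construction gives the model three parts: a local estimate, a scalar that decays and serves as a clock, and $2N$ registers. The clock determines what the logits depend on. Training has three stages.

*1) Reading:* The logits reveal one feature coordinate at a time. The PS estimates $N$ coordinates of $m_*$ from the superposed signals (3).

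*2) Writing:* The logits depend on one register at a time, and the teacher sets that register. Smoothness allows a logit slope of order $1/N$, applied for a step of order $1/N$. Each register therefore has range $\beta\asymp N^{-2}$.

*3) Readout:* The registers hold the pooled estimates modulo $2\pi\beta$. Each device resolves the ambiguity with its own estimate, so one broadcast serves all devices.

The readout succeeds when $\beta$ exceeds the local error per coordinate, which is about $(nd)^{-1/2}$. This allows $N\asymp(nd)^{1/4}$.

**Theorem 3.** *Let $M=2$, and let all devices have the same class counts. Let the channel (3) have any finite noise variance and any positive power limit. There is an absolute constant $c_0>0$ such that the following holds with $N_0=c_0((n+1)d)^{1/4}$.*

*For every integer $1\le N\le d$, there are a common model and readout, a full-batch schedule, and a server that observes only (3), for which Assumptions 1–3 hold with $(\rho,L,G,\Lambda)=(\frac12,\frac32,3,3)$ and every device has*

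$$\Gamma\ge\frac Nd\Big(1-\frac12\Big(\frac N{N_0}\Big)^8\Big)\Gamma_*.\tag{5}$$

*Proof.* See Appendix D. □

**Corollary 1.** *In the setting of Theorem 3, suppose that $N_0\ge1$. The supremum of $\Gamma$ over all full-batch systems with these constants is*

$$\Theta\Big(\min\Big\{1,\ \big(n/d^3\big)^{1/4}\Big\}\Big),$$

*uniformly in $K\ge2$. It tends to zero if $d/n^{1/3}\to\infty$. If $d/n^{1/3}\to0$, the gain $(1-o(1))\Gamma_*$ is attainable.*

*Proof.* The upper bound follows from Theorem 2(a) and $\Gamma\le1$. For the lower bounds, take $N=\min\{d,\lfloor N_0\rfloor\}$ in (5). □

**Remark 3.** *With error-free aggregation, the construction uses only steps of size at least $\eta=1/(6N)$. For $N\le\min\{d,N_0\}$ it gives $\Gamma\ge1/(36\eta d)$. In that range, Theorem 2(b) is tight for two classes up to its logarithmic factor.*

The last result explains why Assumptions 1 and 2 must cover the distillation term.

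**Proposition 1.** *In the setting of Theorem 3, drop the curvature conditions on the KD term. Then $\Gamma\ge\Gamma_*/2$ is attainable for all $n$ and $d$. The base loss still has identity Hessian, and the readout is $3$-Lipschitz. The logits are bounded away from zero and have bounded gradients, with absolute constants.*

*Proof.* See Appendix E. □

## VII. Conclusion

For smooth, strongly convex local objectives, class-wise logits can steer a device only within a set whose entropy is bounded independently of the number of rounds. On the two-class Gaussian task with equal class counts, this determines the best full-batch gain up to constants and places the threshold at $d\asymp n^{1/3}$.

Three questions remain open: 1) The limits do not cover non-convex models, including the convolutional network simulated in [1]. 2) The construction uses a designed model and a server that does more than average, so plain averaging may obey a smaller limit. 3) We have not shown that Theorem 2(c), or the dependence on $M$ and $\kappa$, is sharp.

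## Appendix A: Proof of Lemma 1

Auxiliary symbols are local to each appendix. Here $O(\cdot)$ hides absolute constants, and $V_t(w,u)=b_t(w)+J_t(w)u$. We fix a control sequence and describe its endpoint by a short random bit string. The decoder knows $w_0$, the fields and the steps.

*1) Blocks.* Fix $h\in(0,1]$. Group consecutive rounds into blocks, closing a block as soon as its steps sum to at least $h$. The last block may be shorter. For a block whose steps sum to $\ell$, put

$$\lambda=\max\{\ell,h\},\qquad S=\lceil\lambda/h\rceil .$$

Summing over blocks gives $\sum\lambda\le3$ and $\sum S\le6/h$. Within a block, the steps preceding any round sum to less than $h$. Hence the fields are evaluated within distance $2h$ of the block's first iterate.

*2) Stability.* Let $F_i$ be deterministic and $O(\lambda_i)$-Lipschitz. Suppose that $\hat w_0=\bar w_0$ and

$$\bar w_{i+1}=\bar w_i+F_i(\bar w_i)+O(\lambda_i\delta),\qquad\hat w_{i+1}=\hat w_i+F_i(\hat w_i)+e_i.$$

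Suppose also that, given the past, $e_i$ has mean zero and second moment $O(\lambda_i\delta^2)$. Put $E_i=\mathbb E\|\hat w_i-\bar w_i\|^2$. Expanding the square gives

$$E_{i+1}\le(1+O(\lambda_i))E_i+O(\lambda_i\delta^2).$$

Since $\sum\lambda_i\le3$, it follows that

$$E_i=O(\delta^2)\quad\text{for all }i.\tag{6}$$

*3) A recursion for time-invariant fields.* At each block boundary, write the cumulative control $\sum\eta_tu_t$ as $h(k+p)$, with $k\in\mathbb Z^r$ and $p\in[0,1)^r$. For one block, let $(w,k,p)$ and $(w',k',p')$ be the values at its start and end. Put $\Delta=k'-k$, so that $\Delta\ge0$ and $h\|\Delta\|_\infty\le2\lambda$. Define the compensated iterates

$$\bar w=w-hJ(w)p,\qquad\bar w'=w'-hJ(w')p'.$$

Over the block, $\sum_t\eta_tu_t=h(\Delta+p'-p)$. This gives the exact identity

$$\begin{aligned}\bar w'-\bar w={}&\ell b(\bar w)+hJ(\bar w)\Delta+\sum_t\eta_t\big[V(w_t,u_t)-V(\bar w,u_t)\big]\\&+h\big[J(w)-J(\bar w)\big]p-h\big[J(w')-J(\bar w)\big]p'.\end{aligned}\tag{7}$$

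For a point $z$ and any $\xi=(\tau,a,u,p,p')\in[0,1]^{4r+1}$, define

$$\begin{aligned}Z_1&=z+hJ(z)p,\\Z_2&=Z_1+h\big(\tau b(z)+J(z)a\big),\\Z_3&=z+\ell b(z)+hJ(z)(\Delta+p'),\end{aligned}$$

and

$$\begin{aligned}f(z;\xi)={}&\ell b(z)+hJ(z)\Delta+\ell\big[V(Z_2,u)-V(z,u)\big]\\&+h\big[J(Z_1)-J(z)\big]p-h\big[J(Z_3)-J(z)\big]p'.\end{aligned}$$

Each $Z_j$ is $O(1)$-Lipschitz in $z$, and $O(h)$-Lipschitz in $\xi$ for the $\ell_\infty$ norm. Moreover, $Z_1-z$ and $Z_2-z$ are $O(h)$, while $Z_3-z$ is $O(\lambda)$. Therefore

$$f\text{ is }O(\lambda)\text{-Lipschitz in }z\text{ and }O(\lambda h)\text{-Lipschitz in }\xi.\tag{8}$$

For a round $t$ of the block, let $h\tau_t$ and $ha_t$ be the sums of $\eta_{t'}$ and of $\eta_{t'}u_{t'}$ over the earlier rounds of the block. Put $\xi_t=(\tau_t,a_t,u_t,p,p')$. All evaluation points lie within $3h$ of $\bar w$. So, at $(z,\xi)=(\bar w,\xi_t)$,

$$w=Z_1+O(h^2),\qquad w_t=Z_2+O(h^2),\qquad w'=Z_3+O(\lambda h).$$

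Substituting into (7) yields

$$\bar w'=\bar w+F(\bar w)+O(\lambda h^2),\qquad F(z)=\sum_t\frac{\eta_t}{\ell}f(z;\xi_t).\tag{9}$$

*4) The code.* Let $\xi^{[j]}$ truncate each entry of $\xi$ to $j$ binary digits, with $1=0.11\ldots$ and $\xi^{[0]}=0$. For each block, the encoder sends the entries of $\Delta$ in unary. It then repeats the following $S$ times independently:

- draw a round $t$ with probability $\eta_t/\ell$;
- draw $j\ge1$ with probability $2^{-j}$;
- send $j$ in unary, followed by $\xi_t^{[j]}$.

The decoder starts at $w_0$. In each block it adds to its state $\hat w$ the average of the $S$ vectors

$$f(\hat w;0)+2^j\big[f(\hat w;\xi_t^{[j]})-f(\hat w;\xi_t^{[j-1]})\big].$$

By telescoping, each vector has mean $F(\hat w)$. By (8), its second term is $O(\lambda h)$. The average therefore has variance $O(\lambda^2h^2/S)=O(\lambda h^3)$. Together with (9), this shows that (6) applies with $\delta=h^{3/2}$.

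Finally, the encoder sends the last $p$ truncated to $\lceil\log_2(1/h)\rceil$ digits, which we call $\tilde p$. The decoder outputs $\hat w+hJ(\hat w)\tilde p$. Its mean square distance from $w_T$ is $O(h^3)$.

The vectors $\Delta$ cost $O(r/h)$ bits in total, and each sample costs $O(r)$ bits in expectation. The expected length is thus $O(r/h)$. By Markov's inequality, some realization has both length $O(r/h)$ and error $O(h^{3/2})$.

The decoder is one deterministic map for all control sequences. Its outputs on strings of length $O(r/h)$ therefore cover all endpoints at radius $O(h^{3/2})$. Taking $h$ to be a small multiple of $\varepsilon^{2/3}$ proves the second claim.

*5) Time-varying fields.* Now let $\bar w=w$ at block boundaries and $F(z)=\sum_t\eta_tV_t(z,u_t)$. Then $w'=w+F(w)+O(\lambda h)$.

In each block, a seed shared with the decoder draws $S$ independent rounds with probabilities $\eta_t/\ell$. For each drawn round, the encoder sends an independent $\tilde u\in\{0,1\}^r$ with mean $u_t$. The decoder adds the average of the vectors $\ell V_t(\hat w,\tilde u)$. This average has mean $F(\hat w)$ and variance $O(\lambda h)$.

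By (6) with $\delta=\sqrt h$, the error is at most $C\sqrt h$ with probability at least $1/2$, for an absolute $C$. The string has a fixed length of at most $6r/h$.

Take any finite set of endpoints with pairwise distances above $2C\sqrt h$. By averaging, there is a seed for which at least half of them lie within $C\sqrt h$ of a decoder output. These endpoints need distinct strings, so the set has at most $2^{1+6r/h}$ elements. A maximal such set is a cover of radius $2C\sqrt h$, which proves the first claim. □

## Appendix B: Proof of Theorem 1

By Assumption 1, a gradient step with a fixed teacher is $(1-\rho\eta_t)$-Lipschitz in $w$.

*Part (a).* Let $\mathcal W$ be the ball of radius $(G+g)/\rho$ about $w_0$. A step maps $w$ to a point whose distance from $w_0$ is at most

$$(1-\rho\eta_t)\|w-w_0\|+\eta_t(G+g).$$

Hence $\mathcal W$ is invariant. On $\mathcal W$, both $b$ and $J$ are $L$-Lipschitz and bounded by $2\kappa(G+g)$. We compose them with the projection onto $\mathcal W$, which changes no trajectory in $\mathcal W$.

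Measure length in units of $2(G+g)/\rho$ and time in units of $1/L$. The fields then satisfy the hypotheses of Lemma 1, each step is at most $1$, and $\mathcal W$ has diameter $1$.

Going backward from $T$, split the rounds into epochs $j=0,1,\dots$ of length in $[1,2]$. The earliest epoch may be shorter. Every other epoch contracts distances by a factor $e^{-1/\kappa}$. Put

$$\varepsilon_j=\frac{\varepsilon}{3\kappa}\,e^{j/(2\kappa)}.$$

We build a cover forward in time, starting from the single center $w_0$. From each current center, cover the endpoints of the next epoch $j$ at radius $\varepsilon_j$ by Lemma 1, and project the new centers onto $\mathcal W$. If $\varepsilon_j>1$, one center suffices.

The final covering radius is at most $\sum_j\varepsilon_je^{-j/\kappa}\le\varepsilon$. The logarithm of the number of centers is

$$\sum_jO\big(r\varepsilon_j^{-2/3}\big)=O\big(r\kappa(\kappa/\varepsilon)^{2/3}\big).$$

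Restoring the units gives (a).

*Part (c).* Let $w_t^0$ be the trajectory with $u_t\equiv0$. The difference $w_t-w_t^0$ obeys (2) with the fields $b_t(w_t^0+\cdot)-b_t(w_t^0)$ and $J_t(w_t^0+\cdot)$. The first field vanishes at the origin for every $t$. The argument for (a) therefore applies with $g=0$ and with the exponent $2$ from Lemma 1.

*Part (b).* Put $\pi_t=\prod_{t'>t}(1-\rho\eta_{t'}/2)$. Telescoping gives $\sum_t\eta_t\pi_t\le2/\rho$. Since $1-x\le(1-x/2)^2$, two teacher sequences satisfy

$$\|w_T-w_T'\|\le G\sum_t\eta_t\pi_t^2\,\|u_t-u_t'\|_\infty.$$

It therefore suffices to approximate $u_t$ within $\delta_t=\rho\varepsilon/(2G\pi_t)$. If $\delta_t\ge1$, replace $u_t$ by $0$. Otherwise, round its entries down to multiples of $\delta_t$. Both operations stay in $\mathcal U$.

Let $a=\ln^+(2G/(\rho\varepsilon))$. At most $1+2a/(\rho\eta)$ rounds have $\delta_t<1$. In these rounds, each entry takes at most $2e^a$ values. Hence $H(\varepsilon)\le r(1+2a/(\rho\eta))(a+\ln2)$, which gives (b). □

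## Appendix C: Proof of Theorem 2

Condition on the data of device $k$ and on everything it fixes before training. Then

$$Z=\mu-m_k\sim\mathcal N(0,vI_d),\qquad v=\frac1{d(n+1)}.$$

The set $\mathcal S=\Pi(\mathcal R)-m_k$ is now fixed, and its entropy is at most $\bar H(\varepsilon)=H(\varepsilon/\Lambda)$. Whatever the teachers are, $\Pi(w_T)-m_k\in\mathcal S$. Thus (4) gives

$$\frac{\Gamma}{n+1}\le\mathbb E\,W,\qquad W=\mathbb E_Z\sup_{c\in\mathcal S}\big[2\langle Z,c\rangle-\|c\|^2\big].$$

Let $\varepsilon_j=2^{-j}\varepsilon$. We claim that, for every $\varepsilon>0$ and every integer $j_*\ge0$,

$$W\le\varepsilon^2+4v\bar H(\varepsilon)+12\sum_{j=1}^{j_*}\varepsilon_j\sqrt{v\bar H(\varepsilon_j)}+2\varepsilon_{j_*}\sqrt{vd}.\tag{10}$$

Let $c_j$ be the center nearest to $c$ in a minimal $\varepsilon_j$-cover of $\mathcal S$. Use $\|c\|^2\ge\|c_0\|^2/2-\varepsilon^2$, and expand $c$ along $c_0,\dots,c_{j_*}$. Three contributions remain.

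- Each variable $X=2\langle Z,c_0\rangle-\|c_0\|^2/2$ satisfies $\mathbb Ee^{X/(4v)}=1$. The expected maximum over the centers is therefore at most $4v\bar H(\varepsilon)$.
- There are at most $e^{2\bar H(\varepsilon_j)}$ increments $c_j-c_{j-1}$, each of norm at most $3\varepsilon_j$. The Gaussian maximal inequality bounds their contribution by $12\varepsilon_j\sqrt{v\bar H(\varepsilon_j)}$.
- The remainder $c-c_{j_*}$ contributes at most $2\varepsilon_{j_*}\mathbb E\|Z\|\le2\varepsilon_{j_*}\sqrt{vd}$.

This proves (10). Below, implied constants depend only on $(\rho,L,G,\Lambda)$.

*Part (a).* Here $\bar H(\varepsilon)\le A\varepsilon^{-2/3}$ with $A=O(r(G+g)^{2/3})$. Take $\varepsilon=(vA)^{3/8}$ and let $j_*\to\infty$. Then $W=O((vA)^{3/4})$. Since $\mathbb E(G+g)^{1/2}\le\sqrt{2G}$, we obtain $\Gamma=O((n+1)(vr)^{3/4})$, which is (a).

*Part (b).* Take $j_*=0$ and $\varepsilon=\sqrt{v/d}$. Then $W\le v(3+4\bar H(\varepsilon))$. Theorem 1(b) and $(n+1)v=1/d$ give (b).

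*Part (c).* Here $\bar H(\varepsilon)\le A\varepsilon^{-2}$ with $1\le A=O(r)$. Take $\varepsilon=(vA)^{1/4}$ and $j_*=\lceil\log_2d\rceil$. Then $W=O(\sqrt{vA}\ln(2d))$, which gives (c). □

## Appendix D: Proof of Theorem 3

*1) Model.* Let $P=3N$ and $c_i=1-(i-1)/(2P)$ for $1\le i\le P+1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. The functions $\chi_i(s)=\chi(2P(s-c_i))$ have disjoint supports.

The model is $w=(s,a,z)$, with $s\in\mathbb R$, $a\in\mathbb R^d$ and $z=(z_{N+1},\dots,z_{3N})$. It starts at $(1,0,0)$. Take $\gamma=2$ and the base loss

$$\mathcal L=\frac12s^2+\frac12\|z\|^2+\frac12\Big\|a-\frac{2n}{n+1}(-1)^yx\Big\|^2.$$

The logits are $(\operatorname{sig}f,\,1-\operatorname{sig}f)$, where $\operatorname{sig}$ is the logistic function and

$$f(w,x)=\frac{\alpha}{P^2}\Big[\sum_{i=1}^N\chi_i(s)\psi(x_i)+\sum_{i=N+1}^{3N}\chi_i(s)\sin(Pz_i)\Big].$$

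Write $[\cdot]_A$ for clipping to $[-A,A]$. We define $\psi$ by

$$\operatorname{sig}\big(\alpha\psi(x)/P^2\big)=\tfrac12+\zeta[x]_A.$$

The level $A$ is chosen below, and $\zeta>0$ is small enough that $|\psi|\le1$.

At most one term of $f$ is active at each $s$. So an absolute constant $\alpha\in(0,1]$ ensures $\|\nabla_wf\|\le\frac14$ and $\|\nabla_w^2f\|\le\frac14$ everywhere.

Up to a constant in $w$, the KD term of a sample is $\ln(1+e^f)-u_yf$. Its gradient is $(\operatorname{sig}f-u_y)\nabla f$, and its Hessian has norm at most $\frac1{64}+\frac14<\frac12$. Hence $Q$ is $\frac12$-strongly convex and $\frac32$-smooth. The vector $J(w)u$ is the sample average of $u_y\nabla f$, so Assumption 2 holds. Since $\mathbb E\|m_k\|^2\le1$, we also have $\mathbb Eg\le\sqrt5+\frac14\le3$.

*2) Schedule.* Choose $1=s_0>s_1>\dots>s_T=\frac12$ as follows. For each $i\le N$, take $R$ points of $(c_i-\frac1{8P},c_i]$, starting with $c_i$. Then take $c_{N+1},\dots,c_{P+1}$. Set

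$$\eta_t=1-s_{t+1}/s_t\le1/P\le1/3.$$

At every $s_t$ we have $\partial_sf=0$. The clock of every device therefore follows the sequence $s_t$ exactly, whatever the teachers are. Since $f$ does not depend on $a$, the final value of $a$ at device $k$ is $(1-s_T)\,2m_k=m_k$.

*3) Reading.* During the $R$ rounds belonging to an index $i\le N$, the gradient $\nabla_wf$ vanishes. The broadcast has no effect, and $z$ stays at zero. The first entry of $\phi_{k,y}$ equals $\frac12$ plus $\zeta$ times the class average of $[x_i]_A$.

Let all devices transmit with the same admissible power $p_0>0$. By the law of large numbers, the average of (3) over these rounds converges in probability to $\sqrt{p_0}\,\mathbb E|h|\sum_k\phi_{k,y}$ as $R\to\infty$. The class counts are common to all devices. An affine combination of these averages therefore gives an estimate $\tilde\mu_i$ that converges in probability to

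$$\frac1{Kn+1}\sum_{\text{all samples}}(-1)^y[x_i]_A.$$

Choosing first $A$ and then $R$ large makes $\tilde\mu_i$ arbitrarily close to $m_{*,i}$ in probability. With error-free aggregation, $R=1$ suffices, and then all steps are at least $1/(2P)$.

*4) Writing.* Consider the round with $s=c_i$, where $N<i\le3N$. At its start $z_i=0$, so $f=0$. The PS broadcasts the row $(u,1-u)$ for both classes. The step $1/(2Pc_i)$ moves $z_i$ to $\alpha(u-\frac12)/(2P^2c_i)$. Later rounds multiply $z_i$ by $s_T/c_{i+1}$, so its final value on every device is

$$\frac{\alpha(u-\frac12)}{4P^2c_ic_{i+1}}.$$

The PS can thus give each register any final value in $[-\beta,\beta]$, where $\beta=\alpha/(8P^2)$. For $i\le N$, it chooses

$$z_{N+i}=\beta\sin(\tilde\mu_i/\beta),\qquad z_{2N+i}=\beta\cos(\tilde\mu_i/\beta).$$

This also shows that $\mathcal R$ contains a translate of $[-\beta,\beta]^{2N}$. Comparing volumes gives $H(\varepsilon)=\Omega(N)$ at $\varepsilon=\beta\sqrt N/2\asymp N^{-3/2}$. The order $\varepsilon^{-2/3}$ in Theorem 1(a) is therefore optimal.

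*5) Readout.* Put $\Pi_i(w)=a_i$ for $i>N$. For $i\le N$, put

$$\Pi_i(w)=a_i+[z_{N+i}]_\beta\cos(a_i/\beta)-[z_{2N+i}]_\beta\sin(a_i/\beta).$$

Different outputs use disjoint coordinates, and each has Lipschitz constant at most $((1+\sqrt2)^2+1)^{1/2}<3$. Hence $\Pi$ is $3$-Lipschitz. At the final model of device $k$,

$$\Pi_i(w_T)=m_{k,i}+\beta\sin\big((\tilde\mu_i-m_{k,i})/\beta\big),\qquad i\le N.$$

*6) Error.* First suppose that $\tilde\mu_i=m_{*,i}$. The difference $\Delta=m_{*,i}-m_{k,i}$ is centered Gaussian with variance $\nu=v\Gamma_*$, where $v=1/(d(n+1))$. The residual $\mu_i-m_{*,i}$ is independent of the data and has variance $v-\nu$. Using $|x-\sin x|\le|x|^3/6$ and $\mathbb E\Delta^6=15\nu^3$, we get

$$\mathbb E(\Pi_i-\mu_i)^2=v-\nu+\mathbb E\big(\Delta-\beta\sin(\Delta/\beta)\big)^2\le v-\nu\Big(1-\frac{5v^2}{12\beta^4}\Big).$$

The other coordinates have MSE $v$. Therefore

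$$\Gamma\ge\frac Nd\Big(1-\frac{5v^2}{12\beta^4}\Big)\Gamma_*.\tag{11}$$

Using the actual $\tilde\mu_i$ changes $\Pi_i$ by at most $\min\{2\beta,|\tilde\mu_i-m_{*,i}|\}$, which can be made arbitrarily small in mean square. So, for finite $A$ and $R$, (11) holds with $\frac12$ in place of $\frac5{12}$. Finally, $v^2/\beta^4=(N/N_0)^8$ with $c_0=\sqrt{\alpha/72}$. This proves (5). □

## Appendix E: Proof of Proposition 1

Use Appendix D with $N=d$, and append one round with step $\frac13$ at $s=\frac12$. Replace $2n/(n+1)$ in the base loss by $3n/(2(n+1))$, so that the final $a$ is still $m_k$.

The PS writes the phases $\tilde\mu_i/\sqrt v$ in place of $\tilde\mu_i/\beta$, with the same amplitude $\beta$. Before the last round, $\|z\|=\beta\sqrt d$ exactly.

Add the term $\chi_{P+1}(s)\,\omega(\|z\|)$ to $f$. Here $\omega$ is smooth and compactly supported in $(0,\infty)$, with $|\omega|\le1/P$ and $|\omega'|\le7$, and

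$$\omega(\beta\sqrt d)=0,\qquad\omega'(\beta\sqrt d)=6\Big(\sqrt{vd}-\tfrac23\beta\sqrt d\Big).$$

Such a function exists because the prescribed slope has magnitude at most $6$. The new term does not affect the earlier rounds. We still have $|f|\le1$, and $\|\nabla_wf\|$ is bounded by an absolute constant.

In the last round the PS broadcasts $u=1$. The update is

$$z\ \mapsto\ \frac23z+\frac16\,\omega'(\|z\|)\frac z{\|z\|}=\frac{\sqrt v}{\beta}\,z.$$

Steps 5 and 6 of Appendix D now apply with $\sqrt v$ in place of $\beta$, and give $\Gamma\ge\Gamma_*/2$. □
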